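# The Convergence of TD(λ) for Arbitrary Training Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayan (1992) proved that linear TD(λ) converges in the mean on a finite absorbing Markov chain if the states have linearly independent representations and all training sequences start from one fixed distribution. This paper lets the starting distribution, λ and the learning rate change arbitrarily between sequences, each of which is still followed to absorption. For schedules fixed in advance, with learning rates below an explicit bound, the conclusion holds if and only if every state receives an infinite expected total learning rate. For adaptively chosen schedules, with square-summable rates and outcomes of finite variance, the predictions converge with probability one to the correct values at all states that receive an infinite total rate.

If the representations are linearly dependent, the limiting error at those states is at most a constant times the best uniform approximation error. The constant depends on the representation alone. The proof extends to sequences that are not Markov. In particular, on a finite task with bounded rewards in which every policy terminates, linear SARSA(λ) with square-summable rates has bounded weights with probability one, whatever rule selects its actions.

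**Keywords.** Reinforcement learning, temporal differences, asynchronous convergence, linear representations

## 1. Introduction

A system that learns to predict seldom draws its experience from an unchanging distribution. A teacher may concentrate on one part of a task for a long time, or the system may restart where its predictions seem worst. Some states can then be neglected for ever longer periods. If the representation is distributed, their predictions keep changing during these periods as a side effect of learning about other states.

The convergence theory of linear temporal difference (TD) learning mostly excludes this situation. Sutton (1988) proved convergence in the mean for TD(0) with a fixed starting distribution, and Dayan (1992) extended the result to general λ. Convergence with probability one followed (Dayan & Sejnowski, 1994; Bertsekas & Tsitsiklis, 1996; Tsitsiklis & Van Roy, 1997). Later work has allowed arbitrary features (Wang & Zhang, 2024; Xie, Liu, Chandra & Zhang, 2025) and ergodic processes that are not Markov (Kara, 2026). It has also supplied finite-time bounds (Bhandari, Russo & Singal, 2018; Srikant & Ying, 2019; Kobeissi & Berthier, 2026; Lee & Orabona, 2026). In all these results the data have a fixed or limiting distribution, which determines one matrix that governs learning.

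Look-up tables need much less. It is enough that the learning rates applied to each state have an infinite sum and a finite sum of squares (Jaakkola, Jordan & Singh, 1994; Tsitsiklis, 1994). The proofs use contraction in a maximum norm, which distributed representations destroy. Indeed, training on isolated transitions in the wrong proportions can diverge even with linearly independent state vectors (Baird, 1995).

This paper shows that a condition of the look-up table kind suffices for linear TD(λ), provided that sequences are followed to their ends. No limiting frequencies are needed, and no lower bound on the probability of visiting a state.

The closest earlier results concern changing policies. Gordon (2001) showed that SARSA(0) converges to a bounded region in absorbing tasks, using a fixed starting distribution and exploring policies that are held constant during each sequence. Zhang, Tachet des Combes and Laroche (2023) gave rates for a projected version with Lipschitz policies under uniform ergodicity. In both, exploration supplies a restoring force in every direction. Schapire and Warmuth (1996) allowed arbitrary sequences, but bounded the cumulative loss of a variant of TD(λ) rather than proving convergence.

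When every sequence has length one, TD reduces to relaxed projection onto hyperplanes. Boundedness and convergence of projections applied in arbitrary order were studied by Aharoni, Duchet and Wajnryb (1984), Meshulam (1996), Güntürk and Thao (2019), and Bauschke and Tung (2025). General TD updates are not symmetric, and they form an infinite family. They are handled here with a convex function borrowed from quantum scattering theory (Graf, 1990; Dereziński, 1993), together with an inequality for eligibility traces that is uniform in λ and in the length of the sequence.

The next section states the theorems, constructs a Lyapunov function common to all the updates, and treats expected values. Section 3 proves convergence with probability one and applies it to control.

## 2. TD(λ)

In Sutton's random walk every sequence begins at the central state. Suppose instead that a trainer picks the starting state, the value of λ and the learning rate before each sequence. These choices will be called the *schedule*. Each choice gives a different expected update matrix, so it is no longer enough to examine the eigenvalues of one matrix.

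### 2.1. The convergence theorems

Consider a finite absorbing Markov chain with a set $\mathcal N$ of $N$ non-terminal states. Each terminal state generates a value $z$ from its own distribution, which has a finite mean. The ideal predictions are $V^*(i)=\mathbb E[z\mid i]$. Let $H$ be the largest expected number of steps to absorption from any state.

State $i$ is represented by $x_i\in\mathbb R^c$, and its prediction is $w\cdot x_i$. Throughout, $\|x_i\|\le1$ in the Euclidean norm and the $x_i$ span $\mathbb R^c$. Neither condition loses generality. Rescaling the vectors only rescales the weights and learning rates, and the part of $w$ orthogonal to all the $x_i$ plays no role.

Sequence $n$ starts from a distribution $\mu_n$, visits non-terminal states $i_1,\dots,i_m$, and ends with value $z$. Put $r_t=0$ for $t<m$, $r_m=z$ and $x_{i_{m+1}}=0$. From a given $w_1$, with $\lambda_n\in[0,1]$ and $\alpha_n\ge0$, *off-line* TD(λ) sets

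$$
w_{n+1}=w_n+\alpha_n\sum_{t=1}^m\big[r_t+w_n\cdot x_{i_{t+1}}-w_n\cdot x_{i_t}\big]e_t,
\qquad e_t=\lambda_ne_{t-1}+x_{i_t},\quad e_0=0. \tag{1}
$$

The *on-line* version adds each term as soon as it is available, and computes the next term with the changed weights.

Theorem T of Dayan (1992) assumes constant $\mu_n,\lambda_n,\alpha_n$, no inaccessible states, and linearly independent $x_i$. It states that $\mathbb E[w_n\cdot x_i]\to V^*(i)$ for every $i$ if $\alpha$ is small enough.

Two more quantities are needed. The misfit of a weight vector $w^\circ$ is

$$
\eta(w^\circ)=\max_{i\in\mathcal N}|w^\circ\cdot x_i-V^*(i)|. \tag{2}
$$

If the $x_i$ are linearly independent, some $w^\circ$ has misfit zero. Next, let $\mathcal D$ consist of all the vectors $x_i$ and $x_i-x_j$. Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\mathcal D$, including $\{0\}$. Define

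$$
\sigma=\min\{\operatorname{dist}(d,S):d\in\mathcal D,\ S\in\mathcal S,\ d\notin S\}>0,
\qquad \Gamma=2(1+16/\sigma)^c. \tag{3}
$$

These depend only on the $x_i$. Two weight vectors *agree* at a state if they make the same prediction there.

**Theorem S** *Run off-line TD(λ) with any schedule $(\mu_n,\lambda_n,\alpha_n)$ fixed in advance, such that $\alpha_n\le1/(16H)$. Let $\pi_n(i)$ be the probability that sequence $n$ visits $i$, and call $i$ persistent if $\sum_n\alpha_n\pi_n(i)=\infty$. Write $\bar w_n=\mathbb E[w_n]$.*

*(a) For every $w^\circ$ there is a vector $w^\infty$, agreeing with $w^\circ$ at all persistent states, such that*

$$
\limsup_{n\to\infty}\|\bar w_n-w^\infty\|\le\Gamma\,\eta(w^\circ). \tag{4}
$$

*(b) If the $x_i$ are linearly independent, then $\bar w_n$ converges, and $\bar w_n\cdot x_i\to V^*(i)$ at every persistent state. All the expected predictions converge to their ideal values from every initial weight vector if and only if all states are persistent.*

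*(c) Divide the sequences into consecutive rounds, each ending as soon as the sum of $\alpha_n\pi_n(i)$ over the round is at least $1$ for every $i$. There is an integer $J$, depending only on the $x_i$, such that for every $w^\circ$ and $j\ge1$, at all times after $jJ$ rounds are complete,*

$$
\|\bar w_n-w^\circ\|\le\max\big\{2^{-j}\|w_1-w^\circ\|,\ 2\Gamma\eta(w^\circ)\big\}.
$$

*(d) If the terminal values have finite variances, there is a constant $C$, depending only on the chain, the terminal distributions and the $x_i$, such that whenever $\bar\alpha=\sup_n\alpha_n\le1/C$,*

$$
\sup_n\mathbb E\|w_n-\bar w_n\|^2\le C\bar\alpha\,(1+\|w_1\|^2).
$$

Theorem T is the case of (b) in which the schedule is constant. Parts (c) and (d) together give a mean square bound. Its transient decays geometrically in the number of rounds, however long or unbalanced those rounds are.

**Theorem P** *Run off-line or on-line TD(λ), choosing $\mu_n,\lambda_n,\alpha_n$ in any way from the history before sequence $n$. Suppose that either*

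*(i) the terminal values have finite variances, the $\alpha_n$ are bounded by a constant, and $\sum_n\alpha_n^2<\infty$ with probability one; or*

*(ii) the numbers $n\alpha_n$ are bounded by a constant.*

*Call $i$ persistent in a run if the sum of $\alpha_n$ over the sequences that visit $i$ is infinite. Then, with probability one, the weights are bounded, and for every $w^\circ$ there is a $w^\infty$, agreeing with $w^\circ$ at all persistent states, such that*

$$
\limsup_{n\to\infty}\|w_n-w^\infty\|\le\Gamma\,\eta(w^\circ).
$$

*In particular, if the $x_i$ are linearly independent, then with probability one the weights converge and $w_n\cdot x_i\to V^*(i)$ at every persistent state.*

Case (ii), like theorem T, asks only that the terminal values have finite means.

### 2.2. A single sequence

This subsection uses no probability. Fix any sequence $i_1,\dots,i_m$ and any $\lambda\in[0,1]$. The increments of the trace are

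$$
f_t=e_t-e_{t-1}=x_{i_t}-(1-\lambda)e_{t-1},
$$

and $\|f_t\|\le2$. With $z_t=r_t+\dots+r_m$, summation by parts turns equation (1) into

$$
w_{n+1}=w_n+\alpha_ng_n(w_n),\qquad g_n(w)=\sum_{t=1}^mf_t\,(z_t-w\cdot x_{i_t}). \tag{5}
$$

For $p\in\mathbb R^c$, write

$$
u_t=p\cdot x_{i_t},\qquad a_t=p\cdot e_t,\qquad v_t=p\cdot f_t,
$$

with $u_0=v_0=u_{m+1}=0$. Define the *energy* $\mathcal E(p)=\sum_{t=1}^mu_tv_t$. Since $v_t=a_t-a_{t-1}$ and

$$
u_t=a_t-\lambda a_{t-1}=\tfrac{1+\lambda}2(a_t-a_{t-1})+\tfrac{1-\lambda}2(a_t+a_{t-1}),
$$

it follows that

$$
\mathcal E(p)=\frac{1+\lambda}2\sum_tv_t^2+\frac{1-\lambda}2a_m^2\ \ge\ \frac12\sum_tv_t^2. \tag{6}
$$

This is the single-sequence form of the positivity on which the proofs of Sutton and Dayan rest. Three further inequalities are needed.

The first is

$$
\Big\|\sum_tf_tu_t\Big\|\le\sqrt{2m\,\mathcal E(p)}. \tag{7}
$$

To see it, note that $v_t=\lambda v_{t-1}+u_t-u_{t-1}$, so $v_t=\sum_{k\le t}\lambda^{t-k}(u_k-u_{k-1})$. Summation by parts gives

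$$
\sum_tf_tu_t=\sum_kx_{i_k}\tilde v_k,\qquad \tilde v_k=\sum_{t=k}^m\lambda^{t-k}(u_t-u_{t+1}).
$$

The $\tilde v_k$ are the numbers $v$ belonging to the reversed sequence. Taking the inner product with $p$ shows that $\sum_ku_k\tilde v_k=\mathcal E(p)$. Equation (6) for the reversed sequence therefore gives $\sum_k\tilde v_k^2\le2\mathcal E(p)$, and the Cauchy–Schwarz inequality gives (7).

The second is

$$
(p\cdot x_i)^2\le8N\,\mathcal E(p)\quad\text{for every state } i \text{ on the sequence}. \tag{8}
$$

Indeed, $u_t-u_{t-1}=v_t-\lambda v_{t-1}$ implies $\sum_{t\le m}(u_t-u_{t-1})^2\le4\sum_tv_t^2\le8\mathcal E(p)$. Erasing loops from the sequence expresses $p\cdot x_i$ as the sum of at most $N$ of these increments. The Cauchy–Schwarz inequality then gives (8).

The third is the one that makes arbitrary schedules tractable. Say that $p$ is *$\Delta$-separated* if distinct elements of the set $U=\{0\}\cup\{p\cdot x_i:i\in\mathcal N\}$ differ by at least $\Delta$. Different states are allowed to have equal values. Then

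$$
\sum_t|v_t|\le\frac8\Delta\,\mathcal E(p)\quad\text{if } p \text{ is }\Delta\text{-separated}. \tag{9}
$$

For $\lambda=1$ this is immediate, since $v_t=u_t$ and $|u_t|\le u_t^2/\Delta$. For $\lambda<1$, put $\hat a_t=(1-\lambda)a_t$, so that

$$
u_t-\hat a_{t-1}=v_t,\qquad \hat a_t-\hat a_{t-1}=(1-\lambda)v_t,\qquad u_t-\hat a_t=\lambda v_t.
$$

Let $\psi_t=\operatorname{dist}(\hat a_t,U)/(1-\lambda)$. Call step $t$ *small* if $|v_t|\le\Delta/2$, and *large* otherwise. At a small step, $u_t$ is a nearest point of $U$ to $\hat a_{t-1}$, so $\psi_t\le\psi_{t-1}-|v_t|$. At any step, $\psi_t\le\psi_{t-1}+|v_t|$. Since $\psi_0=0\le\psi_m$, the small steps contribute no more to $\sum_t|v_t|$ than the large steps do. At a large step $|v_t|\le2v_t^2/\Delta$. Hence $\sum_t|v_t|\le(4/\Delta)\sum_tv_t^2$, and (6) gives (9).

### 2.3. A common Lyapunov function

Squared distance from $w^\circ$ can be increased by updates at states that are already fitted to within $\eta$. An arbitrary schedule need not visit the other states often enough to compensate. The remedy is a function that ignores directions in which the error is relatively small. The following construction is that of Graf (1990), in the convex form used by Dereziński (1993). All the properties needed here are proved below.

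Let $P_S$ be orthogonal projection onto $S$. For $0\le k\le c$, put $\kappa_k=2(1+16/\sigma)^k$ and $\rho_k=\kappa_k-2$, so that $\rho_0=0$ and $\kappa_c=\Gamma$. Define

$$
G(y)=\max_{S\in\mathcal S}\big\{\|y-P_Sy\|^2+\rho_{\dim S}^2\big\}.
$$

For each $y$, take the first maximizing $S$ in some fixed ordering, and write $p(y)=y-P_Sy$ and $\kappa(y)=\kappa_{\dim S}$. Since $G$ is a maximum of convex quadratics, one of which is $\|y\|^2$,

$$
\|y\|^2\le G(y)\le\|y\|^2+\Gamma^2,\qquad G(y')\ge G(y)+2p(y)\cdot(y'-y). \tag{10}
$$

Comparing the maximizing $S$ with $\{0\}$ gives

$$
\|y-p(y)\|\le\kappa(y)-2. \tag{11}
$$

Now let $k=\dim S$ and $d\in\mathcal D$. If $d\in S$, then $d\cdot p(y)=0$. Otherwise, comparing $S$ with $S+\mathbb Rd$ gives

$$
\frac{(d\cdot p(y))^2}{\operatorname{dist}(d,S)^2}\ge\rho_{k+1}^2-\rho_k^2\ge(\rho_{k+1}-\rho_k)^2=\Big(\frac{16\kappa_k}\sigma\Big)^2.
$$

Thus $p(y)$ is $16\kappa(y)$-separated. By (9), for every sequence and every λ,

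$$
\sum_t|v_t|\le\frac{\mathcal E(p)}{2\kappa(y)}\quad\text{when }p=p(y). \tag{12}
$$

After centring and scaling, the TD updates below will have the form

$$
h(y)=\sum_tf_t\,(\beta_t-y\cdot x_{i_t}),\qquad|\beta_t|\le1.
$$

For any $p$, writing $y=p+(y-p)$ and using (7) gives

$$
p\cdot h(y)\le-\mathcal E(p)+(1+\|y-p\|)\sum_t|v_t|, \tag{13}
$$

$$
\|h(y)\|\le\sqrt{2m\,\mathcal E(p)}+2m(1+\|y-p\|). \tag{14}
$$

If $p=p(y+s)$ with $\|s\|\le1$, then $1+\|y-p\|\le\kappa(y+s)$ by (11). So (12) and (13) imply

$$
p(y+s)\cdot h(y)\le-\tfrac12\,\mathcal E\big(p(y+s)\big)\qquad(\|s\|\le1). \tag{15}
$$

It matters that this holds for a whole ball of shifts $s$.

A smooth version of $G$ is also needed. Fix a smooth, even probability density $\phi$ supported in the ball of radius $1/2$, and put

$$
F(y)=\int G(y+s)\phi(s)\,ds,\qquad q(y)=\int p(y+s)\phi(s)\,ds.
$$

The function $G$ is locally Lipschitz, and by (10) its gradient is $2p$ wherever it exists. Hence, using (10) and (11),

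$$
\nabla F=2q,\qquad F(y)\ge\|y\|^2,\qquad\|q(y)-y\|\le\Gamma-1. \tag{16}
$$

Since $G(y)-\|y\|^2$ is bounded, the second derivatives of $F$ are bounded.

**Lemma** *If $F(y_n+s)$ has a finite limit for every rational vector $s$ with $\|s\|\le1/2$, then $q(y_n)$ converges.*

*Proof.* Take $s$ of small rational length $\delta$ along the $j$th axis. The quotient $[F(y_n+s)-F(y_n)]/\delta$ converges. It differs from $\partial_jF(y_n)$ by at most a constant times $\delta$, uniformly in $n$. As $\delta$ is arbitrary, $\partial_jF(y_n)$ is a Cauchy sequence. ∎

### 2.4. The proof of theorem S

Fix $w^\circ$ and a positive number $b\ge\eta(w^\circ)$, and put $y_n=(\bar w_n-w^\circ)/b$. Sequence $n$ is independent of $w_n$, and $g_n$ is affine. The vector $f_t$ is determined by $i_1,\dots,i_t$, so the Markov property allows $z$ to be replaced by $V^*(i_t)$ in the expectation of (5). Therefore

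$$
y_{n+1}=y_n+\alpha_n\bar h,\qquad\bar h=\mathbb E[h(y_n)],\qquad\beta_t=\frac{V^*(i_t)-w^\circ\cdot x_{i_t}}b,
$$

where the expectation is over sequence $n$.

Take $\|s\|\le1$, and let $p=p(y_{n+1}+s)$ and $\kappa=\kappa(y_{n+1}+s)$. These are evaluated after the step. Write $\bar{\mathcal E}=\mathbb E[\mathcal E(p)]$ and $L=\mathbb E\sum_t|v_t|$. Equations (12) and (6), with $\mathbb E[m]\le H$, give

$$
L\le\frac{\bar{\mathcal E}}{2\kappa},\qquad L\le\sqrt{2H\bar{\mathcal E}}.
$$

By (11), $1+\|y_n-p\|\le\kappa+\alpha_n\|\bar h\|$. Taking expectations in (14),

$$
\|\bar h\|\le\sqrt{2H\bar{\mathcal E}}+2H\big(\kappa+\alpha_n\|\bar h\|\big).
$$

Since $\alpha_nH\le1/16$, this implies $\|\bar h\|\le\frac87\big(\sqrt{2H\bar{\mathcal E}}+2H\kappa\big)$. Using one bound on $L$ for each term,

$$
\alpha_n\|\bar h\|L\le\tfrac87\,\alpha_n\,(2H+H)\,\bar{\mathcal E}\le\tfrac14\bar{\mathcal E}.
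$$

The expectation of (13) now gives

$$
p\cdot\bar h\le-\bar{\mathcal E}+\kappa L+\alpha_n\|\bar h\|L\le-\tfrac14\bar{\mathcal E}.
$$

By (10), $G(y_{n+1}+s)\le G(y_n+s)+2\alpha_n\,p\cdot\bar h$. By (8), $\bar{\mathcal E}\ge\pi_n(i)(p\cdot x_i)^2/(8N)$. Thus, for every state $i$ and every $\|s\|\le1$,

$$
G(y_{n+1}+s)\le G(y_n+s)-\frac{\alpha_n\pi_n(i)}{16N}\big(x_i\cdot p(y_{n+1}+s)\big)^2. \tag{17}
$$

Averaging against $\phi$ and using Jensen's inequality gives, for $\|s\|\le1/2$,

$$
F(y_{n+1}+s)\le F(y_n+s)-\frac{\alpha_n\pi_n(i)}{16N}\big(x_i\cdot q(y_{n+1}+s)\big)^2. \tag{18}
$$

Also, taking $s=0$ in (17), using (10), and letting $b$ decrease to $\eta(w^\circ)$,

$$
\|\bar w_n-w^\circ\|^2\le\|\bar w_k-w^\circ\|^2+\Gamma^2\eta(w^\circ)^2\qquad(n\ge k). \tag{19}
$$

*Part (a).* By (18), each $F(y_n+s)$ decreases to a limit. The lemma shows that $q(y_n)$ tends to some $q_\infty$. Summing (18) with $s=0$ gives

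$$
\sum_n\alpha_n\pi_n(i)\big(x_i\cdot q(y_{n+1})\big)^2<\infty,
$$

so $x_i\cdot q_\infty=0$ at every persistent state. The vector $w^\circ+bq_\infty$ therefore agrees with $w^\circ$ at those states. By (16), the upper limit of its distance from $\bar w_n$ is at most $\Gamma b$. As $b$ decreases to $\eta(w^\circ)$ these vectors stay bounded, and any limit point of them satisfies (a).

*Part (b).* Choose $w^\circ$ with misfit zero. Part (a) gives everything except the necessity of persistence.

Suppose that $i$ is not persistent. Choose $p$ with $p\cdot x_i=1$ and $p\cdot x_j=0$ for $j\ne i$; then $\|p\|\ge1$. For this $p$, $v_t=0$ before the first visit to $i$, and $|v_t|\le1$ always. The expected number of steps from that visit to absorption is at most $H$, so

$$
|p\cdot(\bar w_{n+1}-\bar w_n)|\le\alpha_n\pi_n(i)H\,\|\bar w_n-w^\circ\|.
$$

Choose $k$ with $H\sum_{n\ge k}\alpha_n\pi_n(i)\le1/2$. Each step multiplies $\bar w_n-w^\circ$ by $I-\alpha_nA_n$, where

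$$
A_n=\mathbb E\sum_tf_tx_{i_t}^{\mathsf T}.
$$

The matrix $I-\alpha_nA_n$ is invertible because $\|\alpha_nA_n\|\le2\alpha_nH<1$. Some initial vector therefore gives $\bar w_k-w^\circ=p$. By (19), $\|\bar w_n-w^\circ\|\le\|p\|$ from then on, and so

$$
p\cdot(\bar w_n-w^\circ)\ge\|p\|^2-\tfrac12\|p\|\ge\tfrac12\qquad(n\ge k).
$$

Since the $x_i$ span $\mathbb R^c$, the expected predictions do not all converge to their ideal values.

Parts (c) and (d) are proved in the appendix.

### 2.5. Linearly dependent representations

For any representation, (4) implies that at every persistent state

$$
\limsup_{n\to\infty}|\bar w_n\cdot x_i-V^*(i)|\le(1+\Gamma)\min_w\max_{j\in\mathcal N}|w\cdot x_j-V^*(j)|. \tag{20}
$$

This is informative even for a constant schedule. Dayan (1992) observed that with dependent vectors the limit of TD(λ) is generally not the least squares solution. The error bound of Tsitsiklis and Van Roy (1997), which is in a weighted Euclidean norm, has a factor that grows without limit with the horizon when λ is fixed below one. The factor in (20) is the same for every chain, starting distribution and λ. For a constant schedule with $\lambda=1$, the existence of such a factor follows from the bound on weighted least squares projections in Stewart (1989).

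Three examples show limits on what can be claimed. In each, all sequences have length one and the terminal values are deterministic.

First, convergence to a point can fail. Let two states share the vector $x=1$ and have values $1$ and $-1$. With constant $\alpha$, training on them in alternating spells of increasing length gives weights with upper limit $1$ and lower limit $-1$. Here $\eta(0)=1$.

Second, the constant must depend on the representation. Take vectors $(1,0)$, $(\cos\epsilon,\sin\epsilon)$ and $(0,1)$, with values $0,1,0$, so that again $\eta(0)=1$. Use a constant schedule in which the first two states are equally likely. As the probability of the third tends to zero, the limiting weight vector tends to $(0,1/\sin\epsilon)$. The error at the third state then tends to $1/\sin\epsilon$.

Third, a bounded infinite set of vectors is not enough. Let every unit vector in the plane represent a state of value $1$. Starting from $\|w_1\|\ge1/2$, always choose a state whose current prediction is $1/2$. Then $\|w_{n+1}\|^2\ge\|w_n\|^2+\alpha_n/2$, so the weights diverge whenever $\sum_n\alpha_n=\infty$.

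## 3. Convergence with probability one

Inequality (15) holds for each individual sequence. The Markov property was needed only to say what the predictions ought to be. Theorem P is therefore best obtained from a more general statement.

### 3.1. General sequences

Let any random process generate finite sequences of states from $\mathcal N$, and allow rewards $r_t$ at every step in (1). Equation (5) still holds.

Let $\mathcal F_n$ be the history before sequence $n$; it determines $w_n$, $\lambda_n$ and $\alpha_n$. Let $\mathcal F_{n,t}$ be the history up to arrival at the $t$th state of that sequence, including whether there is such a state. For $t\le m$ define

$$
\bar z_{n,t}=\mathbb E[z_t\mid\mathcal F_{n,t}].
$$

This is the best prediction available from the whole past. With $m$, $i_t$ and $z_t$ referring to sequence $n$, put

$$
\ell_n=m^2\big(1+\max_t|z_t|\big),\qquad
\eta_\infty(w^\circ)=\limsup_{n\to\infty}\max_{t\le m}|\bar z_{n,t}-w^\circ\cdot x_{i_t}|.
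$$

Persistence has the same meaning as in theorem P.

**Theorem G** *Suppose that the $\alpha_n$ and $|\bar z_{n,t}|$ are bounded by constants, that each $\mathbb E[\ell_n^2]$ is finite, and that*

$$
\sum_n\alpha_n^2\,\mathbb E[\ell_n^2\mid\mathcal F_n]<\infty\quad\text{with probability one}. \tag{21}
$$

*Then, for off-line or on-line TD(λ), the following holds with probability one. The weights are bounded, and for every $w^\circ$ there is a $w^\infty$, agreeing with $w^\circ$ at all persistent states, such that*

$$
\limsup_{n\to\infty}\|w_n-w^\infty\|\le\Gamma\,\eta_\infty(w^\circ).
$$

The exceptional event does not depend on $w^\circ$, so $w^\circ$ may be chosen after the run has been seen.

### 3.2. The proof of theorem G

Two standard facts will be used (see Hall & Heyde, 1980, chapter 2). A series of nonnegative adapted variables converges with probability one if the series of their conditional expectations does. A square-integrable martingale converges with probability one if the sum of the conditional variances of its increments is finite with probability one.

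By the first fact and (21), $\sum_n\alpha_n^2\ell_n^2<\infty$ with probability one. In particular, $\alpha_n\ell_n\le1$ for all large $n$.

For both versions of the algorithm, and all large $n$,

$$
w_{n+1}=w_n+\alpha_ng_n(w_n)+\xi_n,\qquad\|\xi_n\|\le30\,\alpha_n^2\ell_n^2\,(1+\|w_n\|). \tag{22}
$$

Off-line, $\xi_n=0$. On-line, let $w^{(t)}$ be the weights used at step $t$, and let $\zeta=\max_t|z_t|$. Since $|r_t|\le2\zeta$ and $\|e_t\|\le m$, step $t$ changes the weights by at most $2\alpha_nm(\zeta+\|w^{(t)}\|)$. Hence

$$
\|w^{(t)}-w_n\|\le2\alpha_nm^2\exp(2\alpha_nm^2)\,(\zeta+\|w_n\|).
$$

Now $\xi_n=\alpha_n\sum_t[(w^{(t)}-w_n)\cdot(x_{i_{t+1}}-x_{i_t})]\,e_t$. Its norm is at most $4\alpha_n^2m^4\exp(2\alpha_nm^2)(\zeta+\|w_n\|)$, which gives (22) when $\alpha_n\ell_n\le1$. The rest of the proof uses only that $w_n$ is determined by $\mathcal F_n$ and that (22) holds eventually.

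Separate out the noise

$$
\nu_n=\sum_tf_t\,(z_t-\bar z_{n,t}).
$$

Its norm is at most a constant times $\ell_n$. Since $f_t$ and the event $\{t\le m\}$ are determined by $\mathcal F_{n,t}$, it satisfies $\mathbb E[\nu_n\mid\mathcal F_n]=0$.

Fix a rational vector $w^\circ$, a rational $b>0$, and a rational vector $s$ with $\|s\|\le1/2$. Put

$$
y_n=(w_n-w^\circ)/b,\qquad Y_n=1+F(y_n+s),\qquad q_n=q(y_n+s).
$$

Below, $C$ denotes constants that may depend on these choices but not on $n$. By (16), both $1+\|w_n\|$ and $\|q_n\|$ are at most $C\sqrt{Y_n}$. The variables

$$
M_n=\frac{2\alpha_n\,q_n\cdot\nu_n}{b\,Y_n}
$$

are therefore martingale increments with conditional variances at most $C\alpha_n^2\,\mathbb E[\ell_n^2\mid\mathcal F_n]$. So $\sum_nM_n$ converges with probability one. There are only countably many choices of $(w^\circ,b,s)$. Fix a run on which all these series converge, $\sum_n\alpha_n^2\ell_n^2$ is finite, and (22) holds eventually.

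Suppose that $b>\eta_\infty(w^\circ)$. For all large $n$, the numbers $\beta_t=(\bar z_{n,t}-w^\circ\cdot x_{i_t})/b$ have modulus at most one, and

$$
g_n(w_n)/b=h(y_n)+\nu_n/b.
$$

Average (15) against $\phi$, and apply (8) and Jensen's inequality. The result is

$$
q_n\cdot h(y_n)\le-\frac{D_n}{16N},\qquad D_n=\max_{t\le m}(q_n\cdot x_{i_t})^2.
$$

The second derivatives of $F$ are bounded, and $\|g_n(w_n)\|\le2\ell_n(1+\|w_n\|)$. Taylor's theorem and (22) thus give, for large $n$,

$$
Y_{n+1}\le Y_n+\frac{2\alpha_n}b\,q_n\cdot g_n(w_n)+C\alpha_n^2\ell_n^2\,Y_n.
$$

Using $\log Y_{n+1}-\log Y_n\le(Y_{n+1}-Y_n)/Y_n$,

$$
\log Y_{n+1}\le\log Y_n-\frac{\alpha_nD_n}{8NY_n}+M_n+C\alpha_n^2\ell_n^2. \tag{23}
$$

The last two terms have convergent sums, and $\log Y_n\ge0$. It follows that $Y_n$ has a finite limit and that $\sum_n\alpha_nD_n<\infty$.

Since $\eta_\infty(0)$ is finite, a suitable $b$ exists for $w^\circ=0$, and so the weights are bounded. For general rational $w^\circ$, the conclusion holds for every rational shift $s$, so the lemma gives $q(y_n)\to q_\infty$. With $s=0$, the convergence of $\sum_n\alpha_nD_n$ forces $q_\infty\cdot x_i=0$ at every persistent state. Thus $w^\circ+bq_\infty$ agrees with $w^\circ$ at those states. By (16), the upper limit of its distance from $w_n$ is at most $\Gamma b$.

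Finally, let $w^\circ$ be arbitrary. The function $\eta_\infty$ is Lipschitz, so there are rational $w_k^\circ\to w^\circ$ and rational $b_k>\eta_\infty(w_k^\circ)$ with $b_k\to\eta_\infty(w^\circ)$. The vectors just constructed for $(w_k^\circ,b_k)$ form a bounded sequence. Any limit point of it is the required $w^\infty$. ∎

### 3.3. The proof of theorem P

For the Markov chain, $\bar z_{n,t}=V^*(i_t)$, and so $\eta_\infty\le\eta$. The sequence length has a geometrically bounded tail, uniformly over starting states. Given the terminal state, $z$ is independent of the path. In case (i), $\mathbb E[\ell_n^2\mid\mathcal F_n]$ is therefore bounded, and theorem G applies directly.

In case (ii), keep the actual weights, but define $g_n$, $\ell_n$ and $\bar z_{n,t}$ using the truncated value $z\mathbf 1\{|z|\le n\}$. Each of the finitely many terminal distributions has a finite mean, and so satisfies

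$$
\sum_n\Pr(|z|>n)<\infty,\qquad\sum_nn^{-2}\,\mathbb E\big[z^2\mathbf 1\{|z|\le n\}\big]<\infty.
$$

The second inequality gives (21). By the first and the Borel–Cantelli lemma, truncation alters only finitely many outcomes, so (22) still holds eventually. The truncated means are bounded and tend to the true means, so again $\eta_\infty\le\eta$. The proof of theorem G now gives the result. ∎

### 3.4. Control

Linear SARSA(λ) is TD(λ) with state-action pairs in the role of states. Theorem G does not ask how the actions are chosen.

**Corollary** *Consider a controlled Markov process with finitely many states and actions and bounded rewards, in which every stationary policy absorbs with probability one from every state. Run linear SARSA(λ), off-line or on-line, with one learning rate per sequence. Suppose these rates are bounded by a constant and square-summable.*

*(a) For any representation, and any rule for choosing starting states and actions from the history, the weights are bounded with probability one.*

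*(b) Suppose also that the vectors are linearly independent, that each sequence follows a stationary (possibly randomized) policy chosen at its start, and that these policies converge with probability one. Then, with probability one, the prediction at every persistent pair converges to its value under the limiting policy.*

*Proof.* Let $U_k$ be the set of states from which every rule has a positive probability of absorbing within $k$ steps. These sets increase with $k$. If $U_{k+1}=U_k$ omitted some state, a stationary policy could remain outside $U_k$ forever. So $U_N$ contains every state. The least probability of absorbing within $N$ steps is attained, by backward induction, and is therefore positive.

The remaining length of a sequence thus has a uniformly geometric tail, given any history. Hence $\bar z_{n,t}$ and $\mathbb E[\ell_n^2\mid\mathcal F_n]$ are bounded, and theorem G gives (a).

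In (b), $\bar z_{n,t}$ is the value of pair $i_t$ under the $n$th policy, and values are continuous in the policy. The vector $w^\circ$ that represents the values of the limiting policy has $\eta_\infty(w^\circ)=0$. ∎

Part (a) covers purely greedy action selection that changes after every step, with no projection of the weights. It extends the boundedness in Gordon's (2001) theorem to general λ, and removes the need for exploration and for a policy that is constant within sequences. It makes no claim that the policies converge or are good.

## 4. Conclusions

The fixed starting distribution in theorem T is unnecessary. On a finite absorbing chain with linearly independent vectors, and under the learning rate and moment conditions of theorems S and P, TD(λ) learns the ideal prediction at every state that receives an infinite total learning rate. This holds in the mean for schedules fixed in advance, and with probability one for adaptive schedules. With dependent vectors, the limiting error at those states is within a factor of the best uniform approximation error, and the factor is determined by the representation alone.

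The constant Γ is exponential in the number of weights, and is not claimed to be the best possible. Its true size, finite-time bounds for adaptive schedules, and the corresponding theory for discounted processes that never absorb are left open.

## Appendix: Rate of convergence and variance

*Part (c) of theorem S.* Use the notation of section 2.4, with any positive $b\ge\eta(w^\circ)$. Here $C$ denotes constants depending only on the $x_i$. The first step is to find $J$ with the following property:

> If $\|y\|\le4\Gamma$ at the start of a round, then $\|y\|\le2\Gamma$ at all times after $J$ further rounds are complete.

Let $W(y)=\int_{\|s\|\le1}G(y+s)\,ds$. By (17), $W(y_n)$ never increases. Consider a round that begins at $y_k$, and let $\delta$ be the decrease in $W$ over it. For any $y_n$ reached during the round, the function

$$
s\mapsto G(y_k+s)-G(y_n+s)
$$

is nonnegative on the unit ball, and its integral there is at most $\delta$. Since $2q(y)=-\int G(y+s)\nabla\phi(s)\,ds$, and both $\phi$ and $\nabla\phi$ are bounded,

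$$
F(y_k)-F(y_n)\le C\delta,\qquad\|q(y_k)-q(y_n)\|\le C\delta.
$$

Sum (18) over the round with $s=0$. The coefficients $\alpha_n\pi_n(i)$ add up to at least one, so for each $i$ some $y_n$ reached during the round has $(x_i\cdot q(y_n))^2\le C\delta$. Hence $|x_i\cdot q(y_k)|\le C(\sqrt\delta+\delta)$ for every $i$. As the $x_i$ span $\mathbb R^c$,

$$
\|q(y_k)\|\le C(\sqrt\delta+\delta).
$$

If $\|y_k\|>\Gamma$, then $\|q(y_k)\|>1$ by (16). In that case $\delta\ge\delta_0$, for some $\delta_0>0$ depending only on the $x_i$.

Choose $J$ so that $J\delta_0$ exceeds the maximum of $W$ on the ball of radius $4\Gamma$. Since $W\ge0$, one of the next $J$ rounds must begin with $\|y\|\le\Gamma$. From then on, (10) and (17) give $\|y\|^2\le2\Gamma^2$. This proves the property.

Now apply it successively with the scales

$$
b_j=\max\Big\{\eta(w^\circ),\ \frac{2^{-j}\|w_1-w^\circ\|}{4\Gamma}\Big\},\qquad j=0,1,\dots.
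$$

If $b_0=0$, the result follows from (19). Otherwise $\|w_1-w^\circ\|\le4\Gamma b_0$ and $2\Gamma b_j\le4\Gamma b_{j+1}$. By induction, $\|\bar w_n-w^\circ\|\le2\Gamma b_{j-1}$ at all times after $jJ$ rounds. This is (c).

*Part (d) of theorem S.* Let $\omega_k=g_k(w_k)-\mathbb E[g_k(w_k)\mid w_k]$. These are square-integrable martingale increments, and

$$
w_{k+1}-\bar w_{k+1}=(I-\alpha_kA_k)(w_k-\bar w_k)+\alpha_k\omega_k.
$$

Fix $n$ and a unit vector $p_n$, and define $p_k=(I-\alpha_kA_k^{\mathsf T})p_{k+1}$ for $k<n$. These vectors are not random, so

$$
\mathbb E\big[(p_n\cdot(w_n-\bar w_n))^2\big]=\sum_{k<n}\alpha_k^2\,\mathbb E\big[(p_{k+1}\cdot\omega_k)^2\big]. \tag{24}
$$

Write $\bar{\mathcal E}_k(p)=p\cdot A_kp$ for the expected energy of sequence $k$. Since $A_k^{\mathsf T}p=\mathbb E\sum_tv_tx_{i_t}$, equation (6) gives $\|A_k^{\mathsf T}p\|^2\le2H\bar{\mathcal E}_k(p)$. Therefore $\|p_k\|^2\le\|p_{k+1}\|^2-\alpha_k\bar{\mathcal E}_k(p_{k+1})$, and

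$$
\sum_{k<n}\alpha_k\,\bar{\mathcal E}_k(p_{k+1})\le1. \tag{25}
$$

Let $K$ be the largest expectation of $m^2(1+z^2)$ conditional on starting at $j$ and visiting $i$, over the finitely many pairs for which this is possible. Since $|v_t|\le2\max_{t'}|u_{t'}|$, equation (5) gives

$$
|p\cdot g_k(w)|\le2m\,(|z|+\|w\|)\max_t|u_t|.
$$

Squaring, taking expectations and using (8),

$$
\mathbb E\big[(p\cdot g_k(w))^2\big]\le4K(1+\|w\|^2)\sum_i\pi_k(i)(p\cdot x_i)^2\le32KN^2(1+\|w\|^2)\,\bar{\mathcal E}_k(p).
$$

Put $\tau_n=\mathbb E\|w_n-\bar w_n\|^2$ and $K'=32cKN^2$. Substitute the last bound and (25) into (24), and sum over an orthonormal basis of vectors $p_n$. This gives

$$
\tau_n\le K'\bar\alpha\,\max_{k<n}\big(1+\|\bar w_k\|^2+\tau_k\big).
$$

Equation (19) with $w^\circ=0$ shows that $\|\bar w_k\|^2\le B$, where $B=\|w_1\|^2+\Gamma^2\max_iV^*(i)^2$. If $K'\bar\alpha\le1/2$, induction from $\tau_1=0$ gives $\tau_n\le2K'\bar\alpha(1+B)$ for all $n$. This is (d). ∎
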